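# Storage of a time series in multilayer networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of threshold units that predict the sign of a random time series from its last $N$ values. With one hidden layer of $K$ units, the capacity is $O(\ln 2K)$ patterns per weight for every stationary Gaussian series with a spectral density and a nonzero prediction error. For white noise, committee and parity machines obey the bound $\log_2K$ known for independent patterns. With two hidden layers the capacity for white noise jumps to order $N$ per weight, which is the largest order possible at any depth. For binary series the jump occurs at the same depth. No margin and no bound on the weights is assumed.

PACS numbers: 07.05.Mh, 02.50.-r, 05.20.-y

A perceptron with $N$ inputs stores two random input/output pairs per weight (Cover 1965), and the same counting argument limits larger networks. A committee or parity machine with $K$ hidden units stores at most $(1+o(1))\log_2K$ pairs per weight as $K$ grows (Mitchison and Durbin 1989). A threshold network of any depth with $W$ weights stores $O(\ln W)$ pairs per weight (Baum and Haussler 1989). In each case one fixes the inputs and counts the output sequences that the network can produce.

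The argument breaks down for patterns cut from a time series, because every output reappears in the next $N$ inputs. López, Schröder and Opper (1995) took this problem as the motivation for their study of correlated patterns. They quoted numerical perceptron capacities of $1.82$ for binary and $1.88$ for Gaussian series, and expected correlations to affect committee and parity machines much as they affect the perceptron. Schröder *et al* (1996) gave detailed simulations and reported that they could not complete the replica calculation.

General results for dependent data leave even the order of magnitude open. Cutting the series into independent blocks (Yu 1994) loses a factor $N$, and the bounds for networks in McDonald and Shalizi (2011) require bounded weights and Lipschitz units. The factor $N$ cannot simply be dismissed. Doron-Arad *et al* (2026) showed that a single threshold unit, iterated on its own output, has VC dimension of order $N^2$. Their unit, however, uses the generated bits as working memory, whereas in our problem every bit is prescribed at random.

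In this letter we show that the depth of the network decides whether the factor $N$ appears. One hidden layer cannot obtain it, and two hidden layers can.

For a series $(\zeta_t)$ the patterns and outputs are
$$x_t=(\zeta_{t-1},\dots,\zeta_{t-N}),\qquad s_t=\Theta(\zeta_t),\qquad t=1,\dots,p,$$
where $\Theta(z)=1$ for $z\ge0$ and $\Theta(z)=0$ otherwise. The *binary* series consists of independent fair signs, and *white noise* of independent standard Gaussians. A *unit* computes $\Theta(w\cdot x-\theta)$ with arbitrary real $w$ and $\theta$. A layered network of units *stores* the series if it maps every $x_t$ to $s_t$. Its number of weights $W$ includes the thresholds. Every unit of the first layer is charged $N+1$ weights, while later layers may be wired freely.

A *$K$-machine* has one hidden layer of $K$ units. Their outputs are combined either by an adjustable unit or by a Boolean function fixed in advance, such as majority or parity. For these machines we put $\alpha=p/(KN)$.

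"With high probability" refers to $N\to\infty$. The numbers $K,W,p$ may depend on $N$, but the law of the series does not. The letters $c,C$ denote positive absolute constants which may change between lines, and $\langle\cdot\rangle$ is the average over $\omega\in[0,2\pi]$.

**Theorem 1.** *Let $(\zeta_t)$ be stationary and Gaussian, with mean 0, variance 1 and spectral density $f$, normalized by $\langle f\rangle=1$. Suppose $\sigma^2=\exp\langle\ln f\rangle>0$, and fix $0<\varepsilon<1/2$.*

*(a) If $\alpha\ge C\varepsilon^{-2}\ln(K/\varepsilon\sigma)$, then with high probability every $K$-machine makes at least $(\pi^{-1}\arcsin\sigma-\varepsilon)p$ errors on the $p$ patterns.*

*(b) For white noise and a fixed output function, if $K\ge K_0(\varepsilon)$ and $\alpha\ge(1+\varepsilon)\log_2K$, then with high probability no $K$-machine stores the series.*

The number $\pi^{-1}\arcsin\sigma$ is the error rate of the best predictor that knows the entire past. No rate of mixing is assumed. The case $K=1$ shows that the perceptron capacity for such a series is finite.

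**Theorem 2.** *If $\alpha\ge C\sqrt N\ln(KN)$, then with high probability no $K$-machine stores the binary series.*

**Theorem 3.** *Let $N^C\le W\le e^{\sqrt N}$. For white noise and for the binary series, with high probability some network with two hidden layers and at most $W$ weights stores $p=\lfloor cNW\rfloor$ patterns.*

Two simple bounds put these results in perspective. By Cover's theorem, a unit with $d$ inputs divides $n$ points in at most
$$(2n)^{d+1}\tag{1}$$
ways. A wiring is specified by listing the source of each weight, so there are at most $(3W)^W$ wirings. Networks with at most $W$ weights therefore compute at most $(6Wn)^W$ functions on $n$ given points.

If the outputs are fair coins independent of the patterns, we take $n=p$ and find that $p=3W\log_2W$ patterns cannot be stored with high probability. For the two series of Theorem 3 we condition on all $|\zeta_t|$. The patterns then lie in a set of $n\le p2^N$ points, and each function on this set predicts all outputs with probability $2^{-p}$. Hence no depth allows more than $(1+o(1))N$ patterns per weight when $\ln W=o(N)$. Theorem 3 is thus optimal up to the constant, and exceeds the capacity for independent outputs by a factor of order at least $N/\ln W$.

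We shall need one more count. The outputs of $K$ units take at most $(K+1)^N$ joint values on $\mathbb R^N$. By (1), the $K$-machines with hidden units from a finite family $\mathcal F$ compute at most
$$\exp\big(K\ln|\mathcal F|+CKN\ln 2K\big)\tag{2}$$
functions. The second term is absent if the output function is fixed.

We begin with Gaussian series. The plan is to round every unit to a member of a small family chosen in advance. The difficulty is that $w\cdot x_t$ may vary slowly with $t$, so that patterns close to the threshold come in long runs. We therefore measure the size of $w$ by
$$m(w)=\tfrac12\big\langle\ln(1+|\hat w|^2)\big\rangle,\qquad \hat w(\omega)=\sum_{j=1}^Nw_je^{ij\omega}.$$
This is a regularized logarithmic Mahler measure. It controls both the number of rounded vectors and the probability of many small fields.

**Lemma 1.** *Take a series as in Theorem 1. Let $p\ge N$, $0<\delta<1/2$ and $g\ge1$, and put*
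$$T=\ln(16/\delta),\qquad\lambda=g+\ln(100T/\sigma\delta),\qquad H=N(\lambda+\ln\lambda+C)+\lambda+\ln p .$$
*There is a nonrandom family $\mathcal F$ of at most $e^H$ units with the following property. With probability at least $1-o(1)-e^{H-g\delta p/2}$, every unit agrees with some member of $\mathcal F$ on all but $\delta p$ patterns.*

*Proof. Step 1: counting.* We claim that for $0<\eta\le1$
$$\int_{\mathbb R^N}e^{-(1+\eta)Nm(w)}\,dw\le\frac{(6/\eta)^N}{\sqrt{N!}}.\tag{3}$$
Related volumes for the Mahler measure itself were computed by Chern and Vaaler (2001).

Let $a=(\sqrt2\cos(j\omega+\psi))_{j\le N}$, with $\omega$ and $\psi$ independent and uniform. Then $\mathbb E\,aa^{\mathsf T}=I$. Let $A$ have $N$ independent rows $a_1,\dots,a_N$ of this form. Expanding the determinant gives
$$\mathbb E(\det A)^2=N!,\qquad\mathbb E[(\det A)^2\mid a_k]=(N-1)!\,|a_k|^2 .$$
Let $\mathbb E'$ denote the expectation with the additional weight $(\det A)^2/N!$. The average of $|a|^2$ over $\psi$ is $N$, so the frequency of each row is still uniform under $\mathbb E'$. Since $(a\cdot w)^2\le2|\hat w(\omega)|^2$, Jensen's inequality gives
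$$e^{-(1+\eta)Nm(w)}\le\mathbb E'\prod_{k=1}^N\big(1+\tfrac12(a_k\cdot w)^2\big)^{-(1+\eta)/2}.$$
The integral of the product over $w$ is at most $(6/\eta)^N/|\det A|$. Finally $\mathbb E'|\det A|^{-1}=\mathbb E|\det A|/N!\le (N!)^{-1/2}$, which proves (3).

The inequality $1+|y+z|^2\le2(1+|y|^2)(1+|z|^2)$, with Jensen and Parseval, shows that
$$|m(w+v)-m(w)|\le\ln2<1\qquad\text{for }|v|\le1.\tag{4}$$
Let $\mathcal L=\{w\in N^{-1/2}\mathbb Z^N:|m(w)-\lambda|\le1\}$. The cubes $w+[0,N^{-1/2})^N$ with $w\in\mathcal L$ are disjoint, and $m\le\lambda+2$ on them. Using (3) with $\eta=1/\lambda$, we obtain $\ln|\mathcal L|\le N(\lambda+\ln\lambda+C)$.

Mahler's (1960) inequality states that $\sum_j|w_j|\le2^N\exp\langle\ln|\hat w|\rangle$, which is at most $2^Ne^{\lambda+1}$ on $\mathcal L$. Put $R=4p\,2^Ne^{\lambda+1}$. Let $\mathcal F$ consist of the two constant units and of all $(w,\theta)$ with $w\in\mathcal L$, $\theta\in\mathbb Z$ and $|\theta|\le R+T+1$. Then $|\mathcal F|\le e^H$.

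*Step 2: few patterns lie near a threshold.* Fix a nonconstant $(w,\theta)\in\mathcal F$ and a set $S$ of $M=\lceil\delta p/2\rceil$ times. The vector $Y=(w\cdot x_t)_{t\in S}$ is Gaussian with covariance $\Gamma_{tt'}=\langle|\hat w|^2fe^{i(t-t')\omega}\rangle$.

Let $e_1,\dots,e_M$ be orthonormal eigenvectors of $\Gamma$. The eigenvalues are $\langle|\hat w|^2f\,|\hat e_k|^2\rangle$, where $\langle|\hat e_k|^2\rangle=1$ and $\sum_k|\hat e_k|^2=M$. Jensen's inequality, applied to each eigenvalue, gives an inequality of Szegő type:
$$\ln\det(I+\Gamma)\ge M\big\langle\ln(1+|\hat w|^2f)\big\rangle\ge M\big(2m(w)+\ln\sigma^2-1\big).$$
In the last step we used $\langle\ln\min(f,1)\rangle\ge\langle\ln f\rangle-\langle f\rangle$. The bound does not depend on how the times in $S$ are arranged. With $T'=T+1\le2T$ it yields
$$\begin{aligned}\mathbb P\big(|Y_t-\theta|\le T'\text{ for all }t\in S\big)&\le e^{M/2}\,\mathbb E\exp\Big(-\sum_{t\in S}\frac{(Y_t-\theta)^2}{2T'^2}\Big)\\&\le e^{M/2}\det(I+\Gamma/T'^2)^{-1/2}\le\big(2e^2Te^{-\lambda}/\sigma\big)^M.\end{aligned}$$
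There are at most $(2e/\delta)^M$ sets $S$, and $4e^3<100$. Hence, except with probability $e^{H-gM}$, every nonconstant member of $\mathcal F$ has fewer than $\delta p/2$ patterns with $|w\cdot x_t-\theta|\le T+1$.

*Step 3: rounding.* A Gaussian series with a spectral density is ergodic, and $\mathbb Ee^{\zeta^2/4}=\sqrt2$. So with high probability $\sum_{t=1-N}^{p}e^{\zeta_t^2/4}\le4p$. On this event all these $|\zeta_t|$ are at most $4p$, and by convexity $\sum_te^{|x_t|^2/4N}\le4p$.

Take any unit with $w\neq0$ and rescale it so that $m(w)=\lambda$. Round the coordinates of $w$ independently and without bias to neighbouring points of $N^{-1/2}\mathbb Z$. The result $w'$ lies in $\mathcal L$ by (4). By Hoeffding's inequality, the rounding gives $|(w'-w)\cdot x_t|>T$ with probability at most
$$2e^{-2T^2N/|x_t|^2}\le2e^{-T}e^{|x_t|^2/4N}.$$
For some choice of $w'$ this therefore happens at no more than $8pe^{-T}=\delta p/2$ times.

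Round $\theta$ to the nearest integer $\theta'$. At all other times the two units agree unless $|w'\cdot x_t-\theta'|\le T+1$. If $|\theta'|\le R+T+1$, Step 2 bounds the number of such times. Otherwise there are none, and $(w',\theta')$ is constant on the patterns. ∎

*Proof of Theorem 1.* For (a), take $g=1$ and $\delta=\varepsilon/3K$. Then $H\le CN\ln(K/\varepsilon\sigma)+\ln p$. If the constant in (a) is large enough, the lemma holds with high probability and the exponent in (2) is at most $\varepsilon^2p/9$. Rounding all hidden units of a machine changes at most $\varepsilon p/3$ of its outputs.

Let $q_t$ be the smaller of the two conditional probabilities of $s_t$ given the entire past. By the Kolmogorov–Szegő formula (Grenander and Szegő 1958), the conditional variance of $\zeta_t$ is $\sigma^2$. Hence $\mathbb Eq_t=\pi^{-1}\arcsin\sigma$, and by ergodicity $\sum_tq_t\ge(\mathbb Eq_1-\varepsilon/3)p$ with high probability.

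A fixed machine errs at time $t$ with conditional probability at least $q_t$. By the Azuma–Hoeffding inequality, it makes fewer than $\sum_tq_t-\varepsilon p/3$ errors with probability at most $e^{-2\varepsilon^2p/9}$. A union bound over the rounded machines proves (a).

For (b) it suffices to take $p=\lceil(1+\varepsilon)KN\log_2K\rceil$. Choose $0<\gamma<1/2$ with binary entropy at most $\varepsilon/4$ bits, and put $\delta=\gamma/K$ and $g=\sqrt{\ln K}$. For $K\ge K_0(\varepsilon)$ and large $N$ we have $H\le(1+\varepsilon/4)N\ln K$ and $g\delta p/2\ge2H$.

A machine that stores the series then yields a rounded machine with at most $\gamma p$ errors. Each fixed machine achieves this with probability at most $2^{-(1-\varepsilon/4)p}$, and there are at most $2^{(1+\varepsilon/4)KN\log_2K}$ rounded machines. The product tends to zero. ∎

The binary series needs a different argument. The field $w\cdot x_t$ now has atoms, and a fixed fraction of the patterns may lie exactly on a hyperplane. We let the arithmetic structure of $w$ set the precision of the rounding.

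**Lemma 2.** *Let $p>N$ and $\ell=\ln p$. There is a nonrandom family $\mathcal F$ of at most $\exp(CN^{3/2}\ell)$ units such that, with high probability, every unit agrees with some member of $\mathcal F$ on all but $CN^{3/2}\ell$ patterns of the binary series.*

*Proof.* Put $B=\lceil\ell\sqrt N\rceil$. If $B>N$, then by (1) we may take one unit for each threshold function on $\{\pm1\}^N$. Assume therefore that $B\le N$. Write $y=(x,1)$ and absorb the threshold into $w\in\mathbb R^{N+1}$.

*Step 1: rounding.* We use dissociated sets, as in inverse Littlewood–Offord theory (Tao and Vu 2009). For $D\subset\{1,\dots,N\}$ let $\operatorname{gap}(D)$ be the minimum of $|\sum_{i\in D}a_iw_i|$ over nonzero $a\in\{0,\pm1\}^D$, with $\operatorname{gap}(\emptyset)=\infty$. Put $\epsilon=\max_{|D|=B}\operatorname{gap}(D)$.

Fix the coordinates of $x$ outside a maximizing set. The remaining $2^B$ values of $w\cdot y$ differ pairwise by at least $2\epsilon$. So if $\epsilon>0$, a uniformly random $x$ satisfies
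$$\mathbb P(|w\cdot y|\le3p\epsilon)\le4p\,2^{-B}.\tag{5}$$

Now take a set $D$ that is maximal under inclusion subject to $\operatorname{gap}(D)>\epsilon$. Then $|D|<B$. By maximality, every $w_j$ with $j\le N$ is within $\epsilon$ of a sum $\sum_{i\in D}a_{ji}w_i$ with $a_{ji}\in\{0,\pm1\}$. It is therefore within $\epsilon/N$ of
$$\tilde w_j=\sum_{i\in D}a_{ji}w_i+n_j\epsilon/N,\qquad n_j\in\mathbb Z,\quad|n_j|\le N.$$
Keep the threshold unchanged. For given $(a_{ji})$ and $(n_j)$, the rounded unit is a unit acting on at most $B$ fixed linear forms in $x$. By (1), the number of functions on $\{\pm1\}^N$ obtained in this way is at most
$$3^{NB}(2N+1)^N2^{(N+1)(B+1)}\le e^{CNB}.$$
Let $\mathcal F$ contain one unit for each of them.

If $\epsilon=0$ the rounding is exact. Otherwise it can change the output only at times with $|w\cdot y_t|\le\epsilon$, which we call *hits*. It remains to show that, with high probability, every pair $(w,\epsilon)$ satisfying (5) has at most $CNB$ hits.

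*Step 2: selecting hits.* Cut the times into blocks of length $N$, completing the last one. Blocks of the same parity depend on disjoint bits. We treat each parity separately and number its blocks consecutively.

Let $Y_j$ be the matrix whose rows are the $y_t$ of block $j$. Apart from a column of ones, it is a submatrix of a circulant of order $2N-1$ with independent signs. Hoeffding's inequality for the eigenvalues shows that, with high probability, $\|Y_j\|^2\le CN\ell$ for all $j$.

For a set $S$ of times put $\Sigma(S)=(I+\sum_{t\in S}y_ty_t^{\mathsf T})^{-1}$. Start with $S=\emptyset$, run through the hits in order, and add $t$ to $S$ whenever $y_t^{\mathsf T}\Sigma(S)y_t\ge1$. Once a hit has been processed, this quadratic form stays below 1.

We use the determinant argument familiar from sequential regression (Lai and Wei 1982). Each addition at least doubles $\det\Sigma(S)^{-1}$, which never exceeds $(1+p)^{N+1}$. So the final set has $|S|\le CN\ell$. The number of sets of this size is at most
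$$e^{CN\ell^2}\le e^{CB^2}.\tag{6}$$
Let $\Sigma_j$ be the matrix formed from the elements of $S$ before block $j$, and let $\tau_j=\operatorname{tr}\Sigma_j$. Call block $j$ *early* if $\tau_j\ge B$ and *late* otherwise. Put $n=C_1B$, with $C_1$ a large integer constant.

*Step 3: early blocks.* Call an early block *exceptional* if one of its patterns has $y_t^{\mathsf T}\Sigma_jy_t<\tau_j/2$. For a vector $y$ of independent signs and a fixed matrix $0\le\Sigma\le I$, the Hanson–Wright inequality (Rudelson and Vershynin 2013) gives
$$\mathbb P\big(y^{\mathsf T}\Sigma y<\tfrac12\operatorname{tr}\Sigma\big)\le2e^{-c\operatorname{tr}\Sigma}.$$
This also holds for $y=(x,1)$, because the form is even.

For a fixed set $S$, a block is thus exceptional with conditional probability at most $2Ne^{-cB}$, given the earlier blocks. The probability of $n$ exceptional blocks is at most $(2Npe^{-cB})^n\le e^{-cBn/2}$. By (6), with high probability no $S$ has $n$ exceptional blocks. These blocks then contain at most $nN$ hits.

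Any other early block, with $G_j$ hits, satisfies
$$G_j(\tau_j/2-1)\le\sum_{\text{hits in block }j}y_t^{\mathsf T}(\Sigma_j-\Sigma_{j+1})y_t\le\|Y_j\|^2(\tau_j-\tau_{j+1}).$$
Thus $G_j\le CN\ell\,(\tau_j-\tau_{j+1})/\tau_j$. The sum of these ratios over the early blocks is at most $1+\ln(N+1)$. Hence these blocks contain at most $CN\ell^2\le CNB$ hits.

*Step 4: late blocks.* Let $j$ be the first late block. Let $F$ be the span of the eigenvectors of $\Sigma_j$ with eigenvalue above $1/2$, so that $\dim F<2B$. On $F^\perp$ we have $\Sigma_j^{-1}-I\ge I$. The projection $w'$ of $w$ onto $F$ therefore satisfies
$$|w-w'|^2\le w^{\mathsf T}(\Sigma_j^{-1}-I)w\le p\epsilon^2.$$
Consequently $|(w-w')\cdot y|\le p\epsilon$ for all patterns, and all hits lie in the slab $|w'\cdot y|\le2p\epsilon$. Put $Q=\lfloor2^{B/2}\rfloor$. By (5), a fresh block meets this slab with probability at most $4pN2^{-B}\le1/(2Q)$. Call a slab $\{|v\cdot y|\le a\}$ with $v\in F$ *rare* if a fresh block meets it with probability at most $1/(2Q)$.

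Fix $S$ and $j$, and condition on the blocks before $j$. This determines $F$. Fix also $n$ of the remaining blocks. Following Vapnik and Chervonenkis (1971), adjoin $Q$ further independent blocks. If some rare slab meets all $n$ given blocks, then with probability at least $1/2$ it meets none of the added ones.

By (1), slabs with normal in $F$ pick out at most $(4(n+Q)N)^{2B+1}\le Q^{6B}$ subsets of the $n+Q$ blocks. By exchangeability, the probability that some rare slab meets all $n$ given blocks is therefore at most
$$2Q^{6B}\Big/\binom{n+Q}{n}\le2Q^{6B}(n/Q)^n.$$
Summing over the at most $p^n$ choices of blocks gives at most $2Q^{6B-n/2}$. Since $\ln Q\ge B/3$, for large $C_1$ this still tends to zero after summing over $j$ and over the sets counted in (6). The late blocks therefore contain at most $nN$ hits. ∎

*Proof of Theorem 2.* It suffices to take $p=\lceil C_2KN^{3/2}\ln(KN)\rceil$, so that $\ell\le3\ln(KN)$ for large $N$. If $C_2$ is large, Lemma 2 turns a machine that stores the series into a rounded machine with at most $p/4$ errors. By (2), the rounded machines compute at most $e^{p/16}$ functions. Each of them makes so few errors with probability at most $e^{-p/8}$. ∎

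We now show what a second hidden layer can do. Let $L=\lfloor N/1000\rfloor$, and cut the times into segments of length $L$ with starts $\tau=1,L+1,2L+1,\dots$. All outputs of one segment will be held by the single number
$$\theta_\tau=\sum_{i=0}^{L-1}s_{\tau+i}2^{-i-1}.$$
At time $t=\tau+j$ the first $j$ digits of $\theta_\tau$ are part of the pattern, and one comparison gives the next:
$$s_{\tau+j}=\Theta\Big(\theta_\tau-\sum_{i<j}s_{\tau+i}2^{-i-1}-2^{-j-1}\Big).\tag{7}$$
This binary search is standard in mistake-bound learning (Littlestone 1988) and is the basic step of Doron-Arad *et al* (2026).

What has to be supplied is the addressing. The weight that carries $\theta_\tau$ comes from a single unit of the first layer. That unit must fire at a fixed fraction of the times in the segment and very rarely elsewhere. It must also belong to a stock shared by all segments. Large Fourier coefficients of the noise provide such units.

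*Proof of Theorem 3.* Let $r=1664$ and $N^{r+3}\le p\le Ne^{\sqrt N}$. It suffices to store the series with $O(p/N)$ weights.

*Step 1: addresses.* For $0<k<N/2$ put $\omega_k=2\pi k/N$ and
$$F_k(t)=N^{-1/2}\sum_{u=t-N}^{t-1}\zeta_ue^{-i\omega_ku}.$$
Let $\rho=\frac12\sqrt{\ln N}$ and $h=\rho\sqrt r/2$. For each set $\mathbf k=\{k_1<\dots<k_r\}$ and each $\phi\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}^r$, the first layer contains a *detector*
$$g_{\mathbf k,\phi}(x)=\Theta(e\cdot x-h),\qquad e_j=\sqrt{\frac2{rN}}\sum_{i=1}^r\cos(\omega_{k_i}j+\phi_i).$$
Here $|e|=1$ and $|e_j|\le\sqrt{2r/N}$. Moreover
$$e\cdot x_t=\sqrt{2/r}\,\sum_i\operatorname{Re}\big(e^{\mathrm i(\omega_{k_i}t+\phi_i)}F_{k_i}(t)\big).$$
For a suitable $\phi$ this is at least $r^{-1/2}\sum_i|F_{k_i}(t)|$. So one of the detectors belonging to $\mathbf k$ fires whenever all $|F_{k_i}(t)|\ge\rho/2$.

Let $\mathbf k(\tau)$ consist of the $r$ frequencies with the largest $|F_k(\tau)|$. We claim that for each $t$ in the segment starting at $\tau$,
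$$\mathbb P\big(g_{\mathbf k(\tau),\phi}(x_t)=0\text{ for all }\phi\big)=O(N^{-5}).\tag{8}$$

To see this, consider $\Phi=\big(\sum_k(|F_k(\tau)|-\rho)_+^2\big)^{1/2}$. The real part of $F_k$ has variance $1/2$, and by the Berry–Esseen theorem its distribution function is within $O(N^{-1/2})$ of the Gaussian one. Hence $\mathbb P(|F_k|\ge\rho+1)\ge N^{-1/4-o(1)}$, and $\mathbb E\Phi^2\ge N^{3/4-o(1)}$.

As a function of $x_\tau$, $\Phi$ is convex and 1-Lipschitz. For both series such a function deviates from its median by more than $a$ with probability at most $4e^{-a^2/16}$ (the Gaussian and Talagrand inequalities; Ledoux 2001). Except with probability $O(N^{-5})$, we thus have $\Phi\ge N^{1/3}$, and by the subgaussian tail bound also $\max_k|F_k(\tau)|\le\ln N$. Then at least $r$ frequencies have $|F_k(\tau)|>\rho$.

Finally, $F_k(t)-F_k(\tau)$ is a sum of at most $2L$ independent terms. Its modulus exceeds $\rho/2$ with probability at most $4\exp(-N\ln N/128L)\le4N^{-7}$. A union bound over $k$ proves (8).

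*Step 2: keys.* Put $\eta=N^7/p$, so that $\eta\le N^{-15}$. Each position $u$ receives a key $\kappa(u)$.

- For white noise, $\kappa(u)=\lfloor\zeta_{u-1}/\eta\rfloor$. Call $x_t$ *regular* if its entries have moduli in $[N^{-6},\sqrt N]$ and differ pairwise by at least $N^{-7}$.
- For the binary series, $\kappa(u)$ is the word formed by the $\lceil\log_2(1/\eta)\rceil\le2\sqrt N$ bits before $u$. Call $x_t$ *regular* if the keys $\kappa(t-j)$, $0\le j<L$, are distinct.

In both cases a key equals a given value, or the key of another given position, with probability at most $\eta$. The $L$ *current* keys $\kappa(t-j)$, $0\le j<L$, can be read from $x_t$, and they are distinct if $x_t$ is regular. A pattern fails to be regular with probability $O(N^{-5})$. At most $3p/N^6$ values can occur as current keys of regular patterns.

For each such value $b$ and $0\le j<L$, let $\chi_{bj}$ be the indicator of $\kappa(t-j)=b$. For $0\le i<j$ we also need a function $\chi_{bji}$ that equals $\chi_{bj}\,s_{t-j+i}$ whenever $x_t$ is regular and $b$ is a current key.

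For the binary series both functions are conjunctions of input bits, hence single units. For white noise, write $z=\zeta_{t-j-1}$, $z'=\zeta_{t-j+i}$ and $a=(b+1)\eta$, and take
$$\chi_{bj}=\Theta(z-a+\eta)-\Theta(z-a),\qquad\chi_{bji}=\Theta(z+N^{-9}z'-a)-\Theta(z-a).$$
Suppose $x_t$ is regular. If $z\in[a-\eta,a)$, then $\chi_{bji}=\Theta(z')$, because $N^{-9}|z'|\ge\eta$. If another entry lies in this interval, then $|z-a|\ge N^{-7}-\eta>N^{-9}|z'|$, and $\chi_{bji}=0$. This is the required behaviour.

The two sums
$$I_b=\sum_j\chi_{bj},\qquad\xi_b=\sum_j\Big(2^{-j-1}\chi_{bj}+\sum_{i<j}2^{-i-1}\chi_{bji}\Big)$$
are thus linear combinations of $O(N^2)$ units of the first layer, and $|\xi_b|\le L$ always.

*Step 3: the second layer.* For each $b$ and $\phi$ we introduce the unit
$$U_{b,\phi}=\Theta\Big(\sum_{\tau:\,\kappa(\tau)=b}(1+\theta_\tau)\,g_{\mathbf k(\tau),\phi}-\xi_b-1+(2p+N)(I_b-1)\Big).\tag{9}$$
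Let $t$ lie in the segment starting at $\tau$. Call $t$ *good* if

1. $x_t$ is regular;
2. $g_{\mathbf k(\tau),\phi}(x_t)=1$ for some $\phi$;
3. $g_{\mathbf k(\tau'),\phi}(x_t)=0$ for all $\phi$ and all starts $\tau'\ne\tau$ whose key is current at time $t$.

At a good time there are three cases. If $b$ is not current, the last term of (9) switches $U_{b,\phi}$ off. If $b$ is current but $b\neq\kappa(\tau)$, no detector in (9) fires and $\xi_b>0$, so the unit is again off. If $b=\kappa(\tau)$, then (7) gives $U_{b,\phi}=s_t\,g_{\mathbf k(\tau),\phi}(x_t)$. Hence the disjunction of all $U_{b,\phi}$ equals $s_t$ at every good time.

*Step 4: few times are bad.* Conditions 1 and 2 fail with probability $O(N^{-5})$. For condition 3, note that $\tau$ is the only start among the positions $u\in(t-L,t]$. There are $O(1)$ other starts with $|\tau'-t|<N$. One of them has a current key with probability $O(N\eta)$.

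If $|\tau'-t|\ge N$, then $x_{\tau'}$ is independent of $x_t$, and it determines both $\kappa(\tau')$ and $\mathbf k(\tau')$. Condition on $x_{\tau'}$ and fix $u$ and $\phi$. The event $\kappa(u)=\kappa(\tau')$ has probability at most $\eta$.

Condition further on the entries that form $\kappa(u)$. In a regular pattern their moduli sum to at most $2\sqrt N$, so they contribute at most $2\sqrt{2r}\le h/2$ to the field of the detector. The other entries contribute $h/2$ or more with probability at most $e^{-h^2/8}=N^{-r/128}$. Summing over $\tau'$, $u$ and $\phi$ gives
$$pN4^r\eta N^{-r/128}=O(N^{-5}).$$
By Markov's inequality, with high probability at most $p/N^4$ times are bad.

*Step 5: the output.* With high probability all patterns are distinct; in the binary case this fails with probability at most $p^22^{-N}$. Each bad pattern can then be isolated from all the others between two parallel hyperplanes. Its indicator is a difference of two units of the first layer.

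Two more units $V_1$ and $V_0$ in the second layer recognize the bad patterns with outputs 1 and 0. For large $\Lambda$, the output unit
$$\Theta\Big(\sum_{b,\phi}U_{b,\phi}+\Lambda(V_1-V_0)-1\Big)$$
is correct at all times.

The first sums in (9) use at most $4^r\lceil p/L\rceil$ weights altogether. The detectors use $O(N^{r+1})$. Each key value needs $O(N^3)$ further weights, which makes $O(p/N^3)$ in all. The bad patterns need another $O(p/N^3)$. The total is $O(p/N)$. ∎

To summarize, the overlap between the patterns of a time series acts differently on networks of different depth. For Gaussian series, one hidden layer obeys the same kind of bound as for independent patterns, however large or precise its weights are. In this respect the expectation of López *et al* for committee and parity machines is confirmed. Two hidden layers store of order $N$ outputs per weight, for white noise and for binary series alike, and further layers can gain only a constant factor. Such networks fit pure noise on samples far longer than their VC dimension. The factor $N$ lost by blocking arguments is therefore necessary, up to a logarithm, from the second hidden layer on.

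Several questions remain open. We have not proved a lower bound that matches Theorem 1(b), nor derived the values $1.82$ and $1.88$ for the perceptron. We expect that the factor $\sqrt N$ in Theorem 2 can be removed. The constant obtained in Theorem 3 is very small, and the construction uses weights with of order $N$ digits and a wiring adapted to the series. It would be interesting to know the best constant, and whether a fully connected network with two hidden layers reaches the same order.
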